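# On the Price of a Second Reason: For Which Stopping Rules Can a Good Cue Order Be Found?

Claude

*Autonomous unpublished manuscript*

## Abstract

Take-the-best compares two objects by searching a list of cues and stopping at the first one that discriminates. If some cue order decides a given set of comparisons correctly, a greedy algorithm finds an order that makes no errors. We ask which other stopping rules admit such a guarantee. We answer this for all rules that treat the two objects alike, depend only on the directions of the discriminating cues, and stop almost surely on random evidence. The guarantee holds if the first discriminating cue determines the decision. For every other rule and every fixed ε > 0, it is NP-hard to reach accuracy 1/2 + ε even when a perfect order exists. This remains true if the algorithm may answer with a weighted linear model, or with a bounded committee of linear models and fixed-order frugal strategies. If the rule also follows unanimous evidence, as Take Two does, it is NP-hard to find a cue order that is correct on an ε fraction of the comparisons.

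## 1 Introduction

A fast and frugal heuristic for paired comparison has two main parts: an order in which cues are looked up, and a rule that says when to stop. Call a cue on which the two objects differ a *reason* for the object that possesses it. Take-the-best (TTB) stops at the first reason and follows it (Gigerenzer and Goldstein, 1996). People often search beyond this point (Newell and Shanks, 2003), and several more cautious stopping rules have been proposed. Take Two and the confirmation heuristic wait until one object has two reasons (Dieckmann and Rieskamp, 2007; Karelaia, 2006). Evidence accumulation waits until one object has a sufficient lead (Lee and Cummins, 2004).

Each of these rules needs a cue order. Schmitt and Martignon (2005, 2006) studied how hard it is to find one for the stopping rule of TTB. They showed that the minimum number of errors cannot be approximated within a constant factor in polynomial time, unless P = NP. They also proposed a minimal requirement for a method of ordering cues, namely that it find an error-free order when there is one, and they proved that a greedy algorithm meets it. It does not seem to have been asked how far this positive result depends on stopping at the first reason.

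| | Cue 1 | Cue 2 | Cue 3 | Cue 4 | Cue 5 | Cue 6 |
|---|---|---|---|---|---|---|
| Pair 1 | + | + | − | − | − | − |
| Pair 2 | − | 0 | + | + | 0 | 0 |
| Pair 3 | 0 | − | 0 | 0 | + | + |
| Validity | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |

*Table 1: Three comparisons. A cue favors the larger object (+), favors the smaller one (−), or does not discriminate (0).*

Table 1 shows what a second reason changes. Reading from left to right, Take Two decides all three pairs correctly. Yet each cue is right exactly as often as it is wrong. Since the rows sum to zero, no weighting of the cues decides all three correctly. We show that such examples exist for every stopping rule whose decision is not determined by the first reason, and that they can be used to conceal a perfect cue order.

The result is a dichotomy for the stopping rules defined in Section 2. Suppose that some order decides all given pairs correctly, and that P ≠ NP. For one-reason rules, the greedy algorithm finds an order without errors. For any other rule, no polynomial-time algorithm can be guaranteed to beat guessing by a constant margin (Theorem 3). It does not help to invert cues, to switch to another fixed rule, to use a linear model, or to combine a bounded number of these. For Take Two and accumulation with equal weights, no such algorithm can even guarantee a cue order that is right on one percent of the pairs (Theorem 4).

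Two lines of earlier work are close to ours. The first concerns ordering constraints. Bodirsky and Kára (2010) classified the complexity of satisfying such constraints exactly, so our contribution is the size of the gap and the range of strategies it covers, rather than the hardness of exact fitting. Guruswami et al. (2011) showed by reduction from Unique Games that random orderings are hard to beat on *almost* satisfiable instances. That result does not separate TTB from other rules. See Austrin et al. (2015) for NP-hardness results on particular constraints, and Makarychev (2026) for algorithms on satisfiable instances.

The second line concerns learning with restricted hypotheses. Khot and Saket (2008) proved that two-term DNF is hard to learn weakly by DNF with boundedly many terms. Feldman et al. (2012) proved this for noisy monomials learned by halfspaces. Ghoshal and Saket (2021) extended both results to functions of boundedly many halfspaces. We take the outline of our reduction from the last two papers: smooth Label Cover, lists of the largest weights, and a limit theorem for the remaining weights. Their test distributions are built for particular concept classes. We derive one from an arbitrary stopping rule by linear duality, and obtain hardness on noise-free data for all rules outside the one-reason class.

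## 2 Sequential Strategies

An instance consists of a set $B\subseteq\{0,1\}^n$ of cue profiles and a set $L\subseteq B\times B$. A pair $\langle a,b\rangle\in L$ states that $b$ is the larger object. A *strategy* is a function $S:\{-1,0,1\}^n\to\{-1,0,1\}$ that is odd, that is, $S(-z)=-S(z)$. It is *correct*, *incorrect* or *undecided* on $\langle a,b\rangle$ if $S(b-a)$ is $1$, $-1$ or $0$, respectively. Its *accuracy* is the average of $(1+S(b-a))/2$ over $L$, so an undecided pair counts as a guess.

For a permutation $\pi$ of the cues, let $\mathrm{word}_\pi(z)\in\{+,-\}^*$ list the signs of the nonzero entries of $z$ in the order $\pi$. A bar over a word, or over a set of words, denotes the exchange of $+$ and $-$. A *stopping rule* is a set $A\subseteq\{+,-\}^*$ with three properties.

1. Every extension of a word in $A$ is in $A$.
2. The sets $A$ and $\bar A$ are disjoint.
3. The fraction of words of length $K$ that lie in $A\cup\bar A$ tends to 1 as $K\to\infty$.

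Thus decisions are final, the two objects are treated alike, and the search ends almost surely if the reasons are fair coin tosses. By the third property, every word has an extension in $A\cup \bar A$. The *sequential strategy* with rule $A$ and order $\pi$ is

$$S_{A,\pi}(z)=\begin{cases}1&\text{if }\mathrm{word}_\pi(z)\in A,\\ -1&\text{if }\mathrm{word}_\pi(z)\in\bar A,\\ 0&\text{otherwise.}\end{cases}$$

For TTB, $A$ consists of the words beginning with $+$. For Take Two, it consists of those beginning with $++$, $+-+$ or $-++$. For accumulation with equal weights, it consists of the words having a prefix in which the plus signs lead by a prescribed margin.

> **MINIMUM INCORRECT $A$-STRATEGY**
> Instance: Sets $B\subseteq\{0,1\}^n$ and $L\subseteq B\times B$.
> Solution: A cue permutation $\pi$.
> Measure: The number of pairs in $L$ on which $S_{A,\pi}$ is incorrect.

An instance is *perfect* for $A$ if some $S_{A,\pi}$ is correct on every pair. We call $A$ a *one-reason rule* if all its words begin with the same letter. Such a rule may delay its decision, but the first reason determines what the decision will be. Take Two is not a one-reason rule, and neither is accumulation with a margin of at least two.

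The tractable side of the dichotomy follows directly from the work of Schmitt and Martignon.

**Proposition 1.** *If $A$ is a one-reason rule, a permutation without incorrect inferences can be found in polynomial time on every instance that is perfect for $A$.*

*Proof.* Suppose the words of $A$ begin with $+$. On a perfect instance, some order makes the first reason of every pair positive. The algorithm GREEDY CUE PERMUTATION finds such an order (Schmitt and Martignon, 2005, Theorem 2). Under it, no pair has its word in $\bar A$. If the words of $A$ begin with $-$, run the algorithm on the reversed pairs. ∎

For every other rule there is an example like Table 1.

**Lemma 2.** *Let $A$ be a stopping rule that is not a one-reason rule, and let $\rho\in(0,1]$ be rational. There are an even number $m$ and a distribution $\mu$, with rational probabilities, on*

$$Z=\{y\in\{-1,0,1\}^m:\mathrm{word}_{\mathrm{id}}(y)\in A\}$$

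*such that for every coordinate $j$:*

*(a) $\Pr[y_j=1]=\rho\Pr[y_j=-1]$;*

*(b) $\mathbb E\,\mathrm{Var}(y_j\mid y_{-j})>0$, where $y_{-j}$ denotes the other coordinates.*

*Proof.* Choose $\alpha,\beta\in A$ beginning with $+$ and $-$, respectively. By extending a word three times, we obtain $\omega$ such that $\omega$, $+\omega$ and $-\omega$ all lie in $A\cup\bar A$. Here $+\omega$ and $-\omega$ denote concatenations. Replacing $\omega$ by $\bar\omega$ if necessary, we may assume that two of these three words lie in $A$. By appending letters, we may assume that $\alpha,\beta,\omega$ have the same even length $k$. Take an integer $q>k/\rho^2$, let $m=k(q+1)$, and divide the coordinates into consecutive blocks $I_0,\dots,I_q$ of length $k$.

Let $\hat y$ be $y$ with every entry $-1$ replaced by $-\rho$. We show that $w=0$ is the only vector satisfying $w\cdot\hat y\ge0$ for all $y\in Z$. Given such a $w$, put $W_i=\sum_{j\in I_i}|w_j|$.

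Write $\alpha$ on $I_0$, and give each later coordinate $j$ the value $-\mathrm{sgn}(w_j)$. This vector is in $Z$, so

$$W_0\ge\rho\,(W_1+\dots+W_q).\tag{1}$$

Next, let $j\in I_0$ and $i\ge1$. Take whichever of $\alpha,\beta$ begins with the sign opposite to $w_j$, choosing either if $w_j=0$. Write its first letter at $j$, its other letters inside $I_i$, and zeros elsewhere. This vector is also in $Z$, so $W_i\ge\rho|w_j|$. Averaging over $j\in I_0$ gives $W_i\ge\rho W_0/k$. With (1), we obtain $W_0\ge(q\rho^2/k)W_0$. Hence $W_0=0$, and then $w=0$ by (1).

Stiemke's theorem of the alternative states that a finite family of vectors has a vanishing linear combination with all coefficients positive, unless some $w$ has nonnegative inner product with all of them and positive inner product with one. We therefore obtain a distribution $\mu$, positive on all of $Z$, with $\mathbb E\,\hat y=0$. It can be chosen rational because the equations are rational. This proves (a).

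For (b), it suffices to find two members of $Z$ that differ only at $j$. If $j\notin I_0$, write $\alpha$ on $I_0$. If $j\in I_0$, write $\omega$ on $I_1$. In both cases, vary coordinate $j$ and set the remaining coordinates to zero. At least two of the three resulting vectors are in $Z$. ∎

TTB can be written as a linear model with rapidly decreasing weights (Martignon and Hoffrage, 2002). Lemma 2 with $\rho=1$ gives a converse: the one-reason rules are the only stopping rules whose decisions can be reproduced by a linear model for every number of cues.

## 3 Approximability on Perfect Instances

We prove hardness against a class of strategies much larger than the one that fits the data. An *$r$-reason strategy* fixes a cue order and computes its answer from the identities and signs of the first $r$ reasons, or of all reasons if there are fewer. The answer may be any odd function of these. A *linear strategy* has the form $\mathrm{sgn}(w\cdot z)$ with arbitrary real weights.

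Let $\mathcal R$ be a finite set of stopping rules. An *$(\mathcal R,r)$-committee* is a strategy $F(S_1(z),\dots,S_r(z))$, where $F:\{-1,0,1\}^r\to\{-1,0,1\}$ is odd and each member $S_i$ is one of the following:

- a sequential strategy with a rule from $\mathcal R$, possibly with some cues inverted;
- an $r$-reason strategy;
- a linear strategy.

Different members may use different orders and weights. Examples are majority votes of heuristics, and a heuristic that falls back on a weighted sum when it is undecided.

**Theorem 3.** *Let $A$ be a stopping rule that is not a one-reason rule. Fix a finite set $\mathcal R$ of stopping rules, an integer $r\ge1$, and $\varepsilon>0$. It is NP-hard to distinguish instances that are perfect for $A$ from instances on which both of the following hold:*

1. *Every $(\mathcal R,r)$-committee has accuracy at most $1/2+\varepsilon$.*
2. *Every $S_{A',\pi}$ with $A'\in\mathcal R$ is incorrect on at least $(1/2-\varepsilon)|L|$ pairs.*

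The constant $1/2$ in the first statement is optimal, since guessing attains it. The proof uses two published results. The first concerns the following problem, where $[M]=\{1,\dots,M\}$.

> **$m$-LABEL COVER**
> Instance: An $m$-uniform hypergraph $(V,E)$, possibly with repeated edges, and maps $f_{e,v}:[M]\to[N]$ for $e\in E$ and $v\in e$.
> Solution: A label $h(v)\in[M]$ for every vertex. An edge $e$ is *strongly satisfied* if the values $f_{e,v}(h(v))$, $v\in e$, are all equal, and *weakly satisfied* if two of them are equal.

**Fact A** (Feldman et al., 2012; see also Ghoshal and Saket, 2021, Theorem 2.6). *For every even $m$ and $\delta>0$ there is a $d$ such that, for every $J$, there are $M\ge J$ and $N$ with the following property. It is NP-hard to distinguish instances in which some labeling strongly satisfies all edges from instances in which no labeling weakly satisfies more than a $\delta$ fraction. Moreover, in these instances:*

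- *every set $f_{e,v}^{-1}(\ell)$ has at most $d$ elements;*
- *for every vertex $v$ and labels $h\ne h'$, at most a $1/J$ fraction of the edges containing $v$ have $f_{e,v}(h)=f_{e,v}(h')$.*

**Fact B** (Esseen, 1968). *There is an absolute constant $C$ with the following property. Let $\xi_1,\dots,\xi_s$ be independent real random variables, and let $\xi_i'$ be an independent copy of $\xi_i$. Then $\sum_i\xi_i$ lies in any given interval of length $\tau>0$ with probability at most*

$$C\tau\Big(\sum_i\mathbb E\min\{(\xi_i-\xi_i')^2,\tau^2\}\Big)^{-1/2}.$$

*Proof of Theorem 3.* Take $m$ and $\mu$ from Lemma 2 with $\rho=1$, and put

$$p=\frac1m\min_j\mathbb E\,\mathrm{Var}(y_j\mid y_{-j}).$$

Then $0<p\le1/2$. Constants hidden in $O(\cdot)$ depend only on $A$ and $r$. Let $\gamma\le1/2$ be the reciprocal of an integer, to be fixed at the end. Choose the remaining constants in this order:

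- $\lambda=\gamma^4$;
- $K\ge r$ such that every rule in $\mathcal R$ decides at least a $1-\gamma$ fraction of the words of length $K$;
- $t_0$ such that a binomial variable with parameters $t_0$ and $p$ is below $K$ with probability at most $\gamma/m$;
- $Q=r(mt_0+\lambda^{-2})$ and $t=(2mQ/\lambda)^2$;
- $\delta=\gamma/(mrt)^2$, and $d$ from Fact A;
- $g=2mrd^2t$ and $J=mg^2/\gamma$, and $M,N$ from Fact A.

In particular, $M\ge t>\max\{t_0,\lambda^{-2}\}$.

Given a Label Cover instance, we create a cue $(j,v,h)$ for all $j\in[m]$, $v\in V$ and $h\in[M]$. The cues with the same $j$ and $v$ form a *row*. Fix an enumeration $v_1,\dots,v_m$ of the vertices of each edge $e$. The rows $(1,v_1),\dots,(m,v_m)$ and their cues are *active* for $e$. The active cues $(j,v_j,h)$ with $f_{e,v_j}(h)=\ell$ form *group* $\ell$.

A random vector $z$ is generated as follows.

1. Choose an edge uniformly, and give all inactive cues the value 0.
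2. Independently for each group, draw $y\sim\mu$ and a uniform index $j^*\in[m]$. For $j\ne j^*$, give the value $y_j$ to all cues of the group in row $(j,v_j)$. Give the cues of the group in row $(j^*,v_{j^*})$ independent values from the conditional distribution of $y_{j^*}$ given $y_{-j^*}$.

For a fixed edge, the groups are independent. A cue in row $(j,v_j)$ is distributed as $y_j$. It is therefore symmetric, and it is nonzero with probability at least $p$. Conditioning on $y$ and $j^*$ shows that, for every group and all weights $w_c$,

$$\mathrm{Var}\Big(\sum_{c\text{ in the group}}w_cz_c\Big)\ge p\sum_{c\text{ in the group}}w_c^2.\tag{2}$$

For a fixed edge, the probabilities of all outcomes have a common denominator that depends only on $\mu$, $M$ and $N$. So we can compute in polynomial time a list of $O_{\mu,M,N}(|E|)$ vectors in which a uniformly chosen entry is distributed as $z$. Each entry becomes a pair $\langle a,b\rangle$, where $a$ marks its negative coordinates and $b$ its positive ones. To make the pairs distinct, we append the binary index of the entry to both $a$ and $b$. The additional cues never discriminate. This defines $(B,L)$.

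**Claim 1.** *If a labeling $h$ strongly satisfies all edges, then $(B,L)$ is perfect for $A$.*

Put the cues $(1,v,h(v))$, $v\in V$, first, then the cues $(2,v,h(v))$, and so on up to $m$. All other cues follow. For any edge, exactly $m$ of the leading cues are active, one in each active row, and they lie in the same group. Their values form the vector $y$ drawn for that group, with one coordinate resampled from its conditional distribution. This vector is in the support of $\mu$. Hence the word of $z$ begins with a word of $A$, which proves the claim.

From now on, assume that no labeling weakly satisfies more than a $\delta$ fraction of the edges. Fix a committee $S=F(S_1,\dots,S_r)$.

Each member *selects* $t$ cues in every row. A member with a cue order selects the first $t$. A linear member selects $t$ with the largest absolute weights. If $\sigma$ is the Euclidean norm of its remaining weights in that row, it also *marks* those remaining cues whose absolute weight exceeds $\sigma/(d\sqrt t)$. It marks at most $d^2t$ cues per row.

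Let $H_v$ be the set of labels of the cues selected by any member in any row of $v$. Let $G_v\supseteq H_v$ also contain the labels of the marked cues. Then $|H_v|\le mrt$ and $|G_v|\le g$. Call an edge $e$ *good* if each $f_{e,v}$ is injective on $G_v$ and the sets $f_{e,v}(H_v)$, $v\in e$, are pairwise disjoint.

**Claim 2.** *At least a $1-2\gamma$ fraction of the edges are good.*

Injectivity on $G_v$ fails for at most a $g^2/J$ fraction of the edges containing $v$. The degrees sum to $m|E|$, so these failures affect at most an $mg^2/J=\gamma$ fraction of all edges. Now label each $v$ independently and uniformly from $H_v$. An edge that violates disjointness is weakly satisfied with probability at least $(mrt)^{-2}$. Such edges therefore make up at most a $\delta(mrt)^2=\gamma$ fraction. This proves the claim.

Fix a good edge. Until the last paragraph of the proof, probabilities are conditional on it. Call an active cue $(j,v,h)$ a *head cue* if $h\in H_v$. Each group contains at most one head cue, so the head cues are independent.

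Each member now declares some head cues *special*.

- A member with a cue order declares the first $t_0$ cues of each active row.
- A linear member with at most $\lambda^{-2}$ nonzero active weights declares the cues carrying these weights.
- Any other linear member is called *dense*. By continuity, we can multiply its weights by a positive number so that
$$\sum_{c\text{ active}}\min\{w_c^2,\lambda^2\}=1.\tag{3}$$
This changes neither its answers nor the cues it selects and marks. It declares the active cues with $|w_c|>\lambda$, of which there are at most $\lambda^{-2}$.

These are head cues because $t>\max\{t_0,\lambda^{-2}\}$. There are at most $Q$ special cues in total. Let $x$ be the vector of their values, and call a group *ordinary* if it contains no special cue. Then $x$ has the same distribution as $-x$ and is independent of the ordinary groups.

**Claim 3.** *A member that is not dense agrees with an odd function of $x$ with probability at least $1-2\gamma$. A member with a rule from $\mathcal R$ is undecided with probability at most $2\gamma$.*

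For a linear member this is immediate. For a member with a cue order, let $z'$ be $z$ with all cues set to zero except those that this member declared special. Then $S_i(z')$ is an odd function of $x$.

With probability at least $1-\gamma$, every active row contains at least $K$ nonzero entries of $z'$. In that event, every other active cue is preceded by $K$ reasons from its own row. So $z$ and $z'$ have the same first $K$ reasons, which suffices for an $r$-reason member. Given the support of $z'$, the signs of these reasons are independent and uniform, also after any inversion of cues. A rule from $\mathcal R$ therefore stops within them with probability at least $1-\gamma$, and then $S_i(z)=S_i(z')\ne0$. This proves the claim.

Now let $S_i$ be dense, with weights $w$. Write

$$w\cdot z=X_i+Y_i+R_i.$$

Here $X_i$ is the contribution of all special cues, $Y_i=\sum_\ell Y_{i,\ell}$ is that of the ordinary groups $\ell$, and $R_i$ is the rest. Put $s_i=\max\{1,\sqrt{\mathrm{Var}\,Y_i}\}$.

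**Claim 4.** *We always have $|R_i|\le\lambda$ and $|Y_{i,\ell}|\le2\lambda$. Moreover, $\Pr[\,|X_i+Y_i|\le\gamma s_i\,]=O(\gamma)$.*

Consider the cues of an active row that $S_i$ did not select. Their absolute weights are at most $\lambda$, so their norm $\sigma$ is at most 1 by (3). Each of these weights is also at most $1/\sqrt t$ in absolute value, again by (3), because $t$ selected weights are at least as large.

Within one group, the row has at most $d$ cues. At most one of them is marked, since the edge is good. Its unselected cues in that group thus have total absolute weight at most $1/\sqrt t+d/(d\sqrt t)$. Summing over the rows, we obtain for every group

$$\sum_{c\text{ in the group, not a head cue}}|w_c|\le\frac{2m}{\sqrt t}=\frac\lambda Q.\tag{4}$$

The cues contributing to $R_i$ are not head cues, and they lie in at most $Q$ groups. Their total absolute weight is therefore at most $\lambda$, which bounds $R_i$. A head cue in an ordinary group has absolute weight at most $\lambda$. With (4), this gives $|Y_{i,\ell}|\le2\lambda$.

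We apply Fact B with $\tau=2\gamma s_i\ge4\lambda$ to the independent summands of $X_i+Y_i$. Let $T$ be the sum in parentheses in Fact B. An ordinary group contributes exactly $2\,\mathrm{Var}\,Y_{i,\ell}$ to $T$. A special cue takes no value with probability above $1-p$, so it differs from an independent copy with probability at least $p$. It contributes at least $p\min\{w_c^2,\lambda^2\}$.

It follows that $T\ge2\,\mathrm{Var}\,Y_i$. The squared weights of the cues in $R_i$ sum to at most $\lambda^2$, so (2) and (3) also give $T\ge p(1-\lambda^2)\ge p/2$. Hence $T\ge ps_i^2/2$, and Fact B gives the bound $O(\gamma)$. This proves the claim.

**Claim 5.** *We have $|\mathbb E\,S(z)|=O(\gamma)$.*

Extend $F$ to an odd polynomial on $\mathbb R^r$ by taking the odd part of an interpolating polynomial. For fixed $r$ there are only finitely many $F$. Fix a smooth odd function $\psi:\mathbb R\to[-1,1]$ with $\psi(u)=1$ for $u\ge1$.

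For $u\in\mathbb R^r$, define $\Psi(x,u)$ by evaluating $F$ at the following arguments. For a dense member $i$, use $\psi((X_i/s_i+u_i)/\gamma)$, noting that $X_i$ is a linear function of $x$. For any other member, use the odd function from Claim 3. Then

$$\Psi(-x,-u)=-\Psi(x,u).$$

Also $|\Psi|=O(1)$, and the third derivatives of $\Psi$ with respect to $u$ are $O(\gamma^{-3})$.

For an ordinary group $\ell$, let $U_\ell\in\mathbb R^r$ have coordinate $Y_{i,\ell}/s_i$ for each dense member $i$, and zero for the others. Put $U=\sum_\ell U_\ell$. If $|X_i+Y_i|>\gamma s_i$, then $R_i$ cannot change the sign of $X_i+Y_i$, and the $i$th argument in $\Psi(x,U)$ equals $S_i(z)$. Claims 3 and 4 therefore give

$$\mathbb E\,S(z)=\mathbb E\,\Psi(x,U)+O(\gamma).$$

The vectors $U_\ell$ have mean zero and are independent of each other and of $x$. They satisfy $\|U_\ell\|_\infty\le2\lambda$ and $\sum_\ell\mathbb E\|U_\ell\|_2^2\le r$. Following Lindeberg's method, replace them by $-U_\ell$ one at a time. Since $U_\ell$ and $-U_\ell$ have the same first and second moments, the Taylor terms of order at most two cancel in expectation at each step. Thus

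$$|\mathbb E\,\Psi(x,U)-\mathbb E\,\Psi(x,-U)|\le O(\gamma^{-3})\sum_\ell\mathbb E\|U_\ell\|_\infty^3=O(\gamma^{-3}\lambda)=O(\gamma).$$

As $x$ is symmetric and independent of $U$, we also have

$$\mathbb E\,\Psi(x,-U)=\mathbb E\,\Psi(-x,-U)=-\mathbb E\,\Psi(x,U).$$

So $|\mathbb E\,\Psi(x,U)|=O(\gamma)$, which proves the claim.

Finally, we average over the edges. By Claims 2 and 5, every committee has accuracy at most $1/2+O(\gamma)$. A strategy $S_{A',\pi}$ with $A'\in\mathcal R$ is itself a committee. By Claims 2 and 3, it is undecided on at most a $4\gamma$ fraction of the pairs. It is therefore incorrect on at least a $1/2-O(\gamma)$ fraction. Choosing $\gamma$ small enough completes the proof. ∎

In MINIMUM INCORRECT $A$-STRATEGY the cues cannot be inverted, and even the accuracy of guessing may be out of reach. Say that $A$ *follows unanimous evidence* if it contains a word consisting only of plus signs. Take Two and accumulation have this property.

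**Theorem 4.** *Let $A$ be a stopping rule that follows unanimous evidence and is not a one-reason rule. For every fixed $\varepsilon>0$, it is NP-hard to distinguish instances that are perfect for $A$ from instances on which every $S_{A,\pi}$ is incorrect on at least $(1-\varepsilon)|L|$ pairs.*

*Proof.* Choose $K$ such that the word of $K$ plus signs is in $A$. Let $\gamma\le\min\{\varepsilon/4,1/2\}$ be the reciprocal of an integer, and take $m$ and $\mu$ from Lemma 2 with $\rho=\gamma/K$. Carry out the preceding reduction with these values and $r=1$. Claims 1 and 2 do not use the symmetry of the coordinates of $\mu$, so they remain valid. Each active cue is still nonzero with probability at least $p$.

Suppose that no labeling weakly satisfies more than a $\delta$ fraction of the edges. Fix $\pi$ and an edge that is good for $S_{A,\pi}$. As in Claim 3, with probability at least $1-\gamma$ every active row has at least $K$ nonzero special cues, and then the first $K$ reasons are special. Given which special cues are nonzero, each of them is positive with probability $\rho/(1+\rho)\le\gamma/K$.

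Hence, with probability at least $1-2\gamma$, the word of $z$ begins with $K$ minus signs and lies in $\bar A$. By Claim 2, the strategy is incorrect on at least a $1-4\gamma$ fraction of all pairs. ∎

**Corollary 5.** *Assume P ≠ NP, and fix $0<\varepsilon<1/2$. For a stopping rule $A$, the following are equivalent.*

1. *$A$ is a one-reason rule.*
2. *On perfect instances, a permutation without incorrect inferences can be found in polynomial time.*
3. *On perfect instances, a permutation with at most $(1/2-\varepsilon)|L|$ incorrect inferences can be found in polynomial time.*

*If $A$ follows unanimous evidence, the equivalence also holds with $1-\varepsilon$ in place of $1/2-\varepsilon$.*

*Proof.* The first statement implies the second by Proposition 1, and the second implies the third. Suppose the third holds and the first fails. The two objects of each pair in our reductions differ on at most $mM$ cues, so the errors of a permutation can be counted using a fixed finite part of $A$. Running the algorithm and counting its errors then decides the problem of Theorem 3, with $\mathcal R=\{A\}$ and parameter $\varepsilon/2$. For the last assertion, use Theorem 4 instead. ∎

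## 4 Greedy Search Without a Fixed Order

For rules such as Take Two, the hardness disappears if the order of search may depend on the reasons already found. To show this, we combine the recursion of Ehrenfeucht and Haussler (1989) for decision trees of bounded rank with the error accounting of Schmitt and Martignon (2005). We claim no novelty for the method.

A *$0$-tree* is a label in $\{-1,1\}$. A *$k$-tree* consists of a list of cues, two $(k-1)$-trees for each cue in the list, and a default label. On input $z$, it finds the first listed cue that is nonzero and passes $z$ to the subtree for that cue and its sign. If there is no such cue, it returns the default. Thus it uses at most $k$ reasons.

We test trees on both presentations of each pair. That is, $\langle a,b\rangle\in L$ gives the labeled examples $(b-a,1)$ and $(a-b,-1)$. For a list $D$ of examples, let $D_i^+$ and $D_i^-$ contain those on which cue $i$ is positive and negative, respectively.

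**Algorithm 1** GREEDY CUE TREE$(D,k)$

1. If $k=0$, return a majority label of $D$. Otherwise, start with an empty list.
2. For every cue $i$ with $D_i^+\cup D_i^-\ne\emptyset$, recursively construct $(k-1)$-trees for $D_i^+$ and $D_i^-$. The *cost* of $i$ is their total number of errors on these examples.
3. The cost of stopping is the number of errors of a majority label on $D$. If no cue costs less, return the current list with this label as the default.
4. Append a cheapest cue $i$ with its two subtrees, remove $D_i^+\cup D_i^-$ from $D$, and go to step 2.

**Theorem 6.** *For $k\ge1$, GREEDY CUE TREE runs in time $n^{O(k)}|D|$ and makes at most $(n+1)^k$ times as many errors as the best $k$-tree. In particular, suppose that $A$ decides all words of length $k$ and that the instance is perfect for $A$. Then the algorithm returns a $k$-tree that is correct on both presentations of every pair.*

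*Proof.* A call has at most $n+1$ rounds, each with at most $2n$ recursive calls. This gives the running time.

We prove the error bound by induction on $k$, the case $k=0$ being clear. Let $T^*$ be an optimal $k$-tree for the original list, with $\mathrm{opt}$ errors. Consider the examples that remain at the start of a round. If all cues in the top list of $T^*$ are zero on all of them, then $T^*$ gives them its default label, and stopping costs at most $\mathrm{opt}$. Otherwise, let $i$ be the first cue in that list that is nonzero on a remaining example. Then $T^*$ passes $D_i^+$ and $D_i^-$ to two $(k-1)$-trees. By induction, $i$ costs at most $(n+1)^{k-1}\mathrm{opt}$. Summing the costs over the rounds proves the bound.

If $A$ decides all words of length $k$, then $S_{A,\pi}$ agrees with a $k$-tree wherever it is decided. The top list is $\pi$, each subtree lists the cues after the one just found, and each label is the decision of $A$ on the word read so far, if there is one. On a perfect instance, therefore, $\mathrm{opt}=0$. ∎

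## 5 Conclusions

One-reason decision making is usually defended on the ground that it is cheap to carry out. Our results give it a second justification. Among the stopping rules considered here, and assuming P ≠ NP, the one-reason rules are the only ones for which an error-free cue order can always be found efficiently when a perfect order exists. Waiting for a single confirming reason already makes it NP-hard to find an order that is right on any fixed positive fraction of the pairs. For rules that use a bounded number of reasons, the same data can be fitted efficiently, with no more reasons per decision, by letting the search adapt to the evidence.

The hardness results are worst-case statements about lists of disjoint pairs. We do not know whether the same gaps hold when $L$ contains all comparisons from a complete ranking of the objects. We also leave open whether Theorem 3 extends to algorithms that may answer with an accumulator having both cue-specific weights and no bound on the number of reasons.
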